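\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Approximate forward Nash equilibria beyond CARA:\\
sharp error exponents for independent stocks}
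\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the forward-utility portfolio game of dos Reis and Platonov for $n$
identical agents who specialize in independent stocks with Sharpe ratio
$\lambda>0$, on a fixed interval $[0,T]$. Utilities have zero volatility, and
their risk tolerance is Lipschitz and bounded away from zero, uniformly in $n$.
For CARA preferences the finite game has an exact equilibrium. For every other
time-monotone initial utility of this class the mean-field game still has an
equilibrium, but we prove that the least consistency error attainable in the
finite game is
\[
n^{-1}\exp\Big\{-(\rho+o(1))\sqrt{2\log n/(\lambda^2T)}\Big\}.
\]
Here $\rho$ is the distance from the real axis to the nearest complex zero of the
initial risk tolerance, written in the dual variable. If the common initial
utility may be slightly modified, the least error is
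$n^{-3/2}\exp\{-\Theta(\sqrt{\log n})\}$.
\end{abstract}

\noindent\textbf{Keywords:} Forward utility, mean-field games, approximate Nash
equilibrium, ill-posed problems, lower bounds.

\section{Introduction}

This work asks how accurately a finite population of fund managers can implement
the equilibrium of a forward-utility mean-field game.

Dos Reis and Platonov \cite{DP} formulated such games in the asset specialization
model of Lacker and Zariphopoulou \cite{LZ}. For zero-volatility utilities of CARA
type they solved the $n$-player game and the mean-field game, and observed that
the first solution converges to the second. The consistency PDE of the finite game
contains a term of order $1/n$ which is absent in the limit. It accounts for the
competitors' idiosyncratic noise, which the agent cannot hedge. Under CARA
preferences this term only changes a time factor.

Later solutions under asset specialization are also homothetic: see
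\cite{AGZ,DP2} for CRRA utilities, and \cite{BMZ} for CRRA utilities with
volatility. Anthropelos, Geng and Zariphopoulou \cite{AGZ} leave open which
initial utilities are admissible in that setting. Zariphopoulou \cite{Z} solves
the finite and mean-field games for general time-monotone utilities, but in a
common market, where the benchmark can be hedged and the extra term does not
appear.

The usual way to justify a mean-field equilibrium is to turn it into an
approximate equilibrium of the finite game. For a classical portfolio game with
error $O(1/n)$, see \cite{DRS}. It is then natural to try to reduce the error by
adding corrections. Corrections to forward utilities were computed for one agent
with slow and fast factors by Shkolnikov, Sircar and Zariphopoulou \cite{SSZ},
which is the work closest to ours in method. Their remainder estimate assumes that
an exact solution exists and that a certain inverse heat transform stays bounded.
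We know of no earlier lower bound on the error of approximate forward equilibria.

We determine how far corrections can go in the simplest instance of the model of
\cite{DP}: identical agents, no common noise and a fixed interval $[0,T]$. We allow
all admissible strategies and all adapted zero-volatility utilities whose risk
tolerance is Lipschitz and bounded below, with constants independent of $n$. The
error (Definition~\ref{def:error}) is the residual of the consistency PDE plus the
loss from suboptimal investment, both in units of wealth. For \emph{every}
non-CARA time-monotone initial utility of this class we obtain two results.
\begin{itemize}
\item If the initial utility is kept, the error $1/n$ can be reduced, but not by
any power of $n$. The best gain is a factor $e^{-(\Gamma+o(1))\sqrt{\log n}}$,
and we identify $\Gamma$ (Theorem~\ref{th:fixed}).
\item If the common initial utility may be moved slightly, the best power is
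$n^{-3/2}$. The further gain lies between $e^{-C\sqrt{\log n}}$ and
$e^{-c\sqrt{\log n}}$; we do not match these two constants
(Theorem~\ref{th:free}).
\end{itemize}

The first obstruction is analytic. The unhedgeable noise adds to a backward heat
equation a source proportional to the risk aversion. This source has complex poles
unless the utility is CARA. The second obstruction comes from the game. A change
of initial utility can anticipate the mean of the benchmark's variance rate, but
not its fluctuations, which have size $n^{-3/2}$.

Several of our tools are classical. The linearizing variable is that of Musiela
and Zariphopoulou \cite{MZ}, and Duhamel's formula is used in this variable in
\cite{SSZ}. We also use frequency cut-offs and logarithmic convexity for the
backward heat equation (for the latter see \cite{AN}), synchronous coupling
\cite{Sz}, and the splitting of a multiple zero along Hermite roots under the heat
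flow (see e.g.\ \cite{P}).

\smallskip
\textbf{Organization of the paper.}
Section~\ref{sec:model} describes the market and the mean-field equilibrium.
Section~\ref{sec:approx} defines the error, states the two theorems and proves the
upper bounds. The lower bounds are proved in Section~\ref{sec:lower}, and
Section~\ref{sec:outlook} lists open questions. Four deterministic lemmas are
proved in Appendix~\ref{app}.

\section{Asset specialization, forward utilities and non-CARA preferences}
\label{sec:model}

\textbf{The market.}
Let $W^1,\dots,W^n$ be independent Brownian motions for a filtration $(\cF_t)$
satisfying the usual conditions. Agent $i$ trades a bond and a stock with
discounted price $dS^i_t=S^i_t(\mu\,dt+\nu\,dW^i_t)$, where $\mu,\nu>0$. We fix
$T>0$ and put
\[
\lambda=\mu/\nu,\qquad \ell=\lambda^2/2 .
\]

\textbf{Agents' wealth.}
We write $\pi^i$ for $\nu$ times the amount held in the stock. It is
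\emph{admissible} if it is progressively measurable and
$\bE\int_0^T(\pi^i_t)^2dt<\infty$. Wealth follows
$dX^i_t=\pi^i_t(\lambda\,dt+dW^i_t)$ with $X^i_0=x_0$.

\textbf{Relative performance.}
For a competition weight $\theta\in(0,1]$ let
$\widehat X^i=X^i-\frac{\theta}{n-1}\sum_{j\ne i}X^j$. Set
\[
b^i=\frac{\theta\lambda}{n-1}\sum_{j\neq i}\pi^j,\qquad
dM^i=\frac{\theta}{n-1}\sum_{j\ne i}\pi^j\,dW^j,\qquad
k^i=\frac{\theta^2}{2(n-1)^2}\sum_{j\ne i}(\pi^j)^2,
\]
so that $d\langle M^i\rangle=2k^idt$. The process
$Y^i_t=\widehat X^i_t+\int_0^tb^i_sds$ solves
\begin{equation}\label{eq:Y}
dY^i_t=\pi^i_t(\lambda\,dt+dW^i_t)-dM^i_t,\qquad Y^i_0=(1-\theta)x_0 .
\end{equation}

\subsection{Zero-volatility utilities and the dual variable}

\begin{definition}[Regular field]\label{def:regular}
A progressively measurable field $U$ on $\bR\times[0,T]$ is \emph{$L$-regular} if,
almost surely,
\begin{enumerate}[i)]
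\item $U,U_x,U_{xx}$ are jointly continuous and
$U(x,t)=U(x,0)+\int_0^tU_t(x,s)ds$, where $U_t$ is continuous in $x$ and
$\int_0^T\sup_{|x|\le a}|U_t|\,dt<\infty$ for every $a$;
\item $U_x>0>U_{xx}$, and the risk tolerance $R=-U_x/U_{xx}$ is $L$-Lipschitz in
$x$ and satisfies $R\ge1/L$.
\end{enumerate}
\end{definition}

We write $P_s=e^{\ell s\partial_z^2}$ for the heat semigroup and $G(t)$ for
$G(\cdot,t)$.

\begin{lemma}[Dual variable]\label{lem:dual}
For an $L$-regular field $V$ with risk tolerance $R$, define
\[
G(z,t)=\min_x\{x-e^{z-\ell t}V(x,t)\},\qquad h=G-G_z,\qquad r=h_z=G_z-G_{zz}.
\]
Then $h(t)$ is an increasing bijection of $\bR$, $V_x(h,t)=e^{-z+\ell t}$ and
$r=R(h,t)$. Moreover,
\begin{equation}\label{eq:rclass}
r\ge 1/L,\qquad \log r\ \text{ is $L$-Lipschitz in $z$},
\end{equation}
and for a.e.\ $t$
\begin{equation}\label{eq:dualPDE}
G_t+\ell G_{zz}=-S,\qquad S(z,t):=(V_t/V_x+\ell R)(h(z,t),t).
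\end{equation}
If $\int_0^T\|S(s)\|_\infty ds<\infty$, then
\begin{equation}\label{eq:duhamel}
G(t)=P_{t'-t}G(t')+\int_t^{t'}P_{s-t}S(s)\,ds,\qquad 0\le t\le t'\le T.
\end{equation}
Conversely, every progressively measurable $G$ with the smoothness in
Definition~\ref{def:regular}~i) and with \eqref{eq:rclass} is the transform of an
$L$-regular field. Finally, two initial utilities satisfy
$u(\cdot-\eta)\le v\le u(\cdot+\eta)$ if and only if their transforms differ by at
most $\eta$ everywhere.
\end{lemma}

The proof is in Appendix~\ref{app}. A superscript or tilde on $G$ is inherited by
$h$, $r$, $V$ and $R$.

\subsection{The mean-field equilibrium}

Time-monotone forward utilities are parametrized by positive measures through
Widder's theorem \cite{MZ}. We work throughout with the following ones.

\begin{assumption}\label{ass}
The marginal utility $u_0'$ is a decreasing bijection from $\bR$ to $(0,\infty)$,
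and
\[
w(z):=\frac{d}{dz}(u_0')^{-1}(e^{-z})=\int e^{yz}\,\fm(dy)
\]
for a finite positive measure $\fm$ with compact support. The function $w$ is not
constant, and $\inf_{\bR}w>0$.
\end{assumption}

The function $w$ is the initial risk tolerance in the dual variable. The
derivative of the risk tolerance with respect to wealth is $w'/w$, which increases
from $\inf\operatorname{supp}\fm$ to $\sup\operatorname{supp}\fm$. Within the
family of \cite{MZ}, the assumption therefore says exactly that the initial risk
tolerance is Lipschitz, bounded away from zero and not constant.

Let $E_y(z,t)=e^{yz-\ell y^2t}$ and define
\[
G^0=\int\frac{E_y-(1-y)E_0-yE_1}{y(1-y)}\,\fm(dy)+c_0E_0+c_1E_1,
\qquad\text{so that}\qquad r^0=\int E_y\,\fm(dy).
\]
The integrand is extended continuously to $y=0,1$, and $c_0,c_1$ are chosen so
that $G^0(0)$ is the transform of $u_0$. We have $G^0_t+\ell G^0_{zz}=0$. From now
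on we fix
\[
L>L_0:=\max\Big\{\max_{y\in\operatorname{supp}\fm}|y|,\
\sup_{\bR\times[0,T]}1/r^0\Big\}.
\]
Constants $c,C>0$ may depend on $u_0,x_0,\lambda,\theta,T,L$ and on auxiliary
fixed parameters, but never on $n$ or on the agent.

Define $z_0$ by $h^0(z_0,0)=(1-\theta)x_0$, and let
\begin{equation}\label{eq:MF}
\bar z^i_t=z_0+\lambda^2t+\lambda W^i_t,\qquad \bar Y^i_t=h^0(\bar z^i_t,t),
\qquad K(t)=\theta^2\ell\,\bE\big[r^0(\bar z^i_t,t)^2\big].
\end{equation}
By It\^o's formula, $d\bar Y^i=\lambda R^0(\bar Y^i,t)(\lambda\,dt+dW^i)$. This is
the optimal wealth for the forward utility $V^0$. Without common noise the average
wealth $\overline X_t=\theta x_0+\bE\bar Y^i_t$ of a continuum of agents is
deterministic. Hence the field $V^0(x+\theta(\overline X_t-x_0),t)$ and the
strategy $\lambda R^0(\bar Y^i,t)$ form a mean-field equilibrium in the sense of
\cite[Section 4.2]{DP}.

\begin{lemma}[Complex zeros]\label{lem:zeros}
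For every $H>0$ we have $|r^0(z,t)|\ge c\,w(\re z)$ whenever $|\im z|\le H$,
$t\le T$ and $|\re z|$ is large enough. The entire function $w$ has at least one
zero, and finitely many in each horizontal strip. Thus
\[
\rho:=\min\{|\im z|:\ w(z)=0\}\in(0,\infty).
\]
For each $\rho'<\rho$, the function $1/r^0$ is bounded on
$\{|\im z|\le\rho'\}\times[0,s_0]$ for some $s_0>0$. It is also bounded on
$\{|\im z|\le\rho_0\}\times[0,T]$ for some $\rho_0>0$.
\end{lemma}

\begin{proof}
As $x\to\pm\infty$, the probability measure proportional to $E_y(x,t)\fm(dy)$
concentrates at an endpoint of $\operatorname{supp}\fm$, uniformly in $t\le T$. So
$|r^0(z,t)|/r^0(\re z,t)\to1$ as $|\re z|\to\infty$, uniformly on the strip. This
gives the first claim and the finiteness. If $w$ had no zero then, being of
exponential type, it would equal $ae^{yz}$. The condition $\inf w>0$ would force
$y=0$, which is excluded. The last two claims follow from the first by
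compactness.
\end{proof}

\section{Approximate forward Nash equilibria}\label{sec:approx}

\subsection{The consistency error}

A \emph{profile} is a family $(U^i,\pi^i)_{i\le n}$ of $L$-regular fields and
admissible strategies. We remove the drift of the benchmark by setting
\[
V^i(x,t)=U^i\Big(x-\int_0^tb^i_sds,\ t\Big),\qquad\text{so that}\qquad
U^i(\widehat X^i_t,t)=V^i(Y^i_t,t).
\]
The field $V^i$ is $L$-regular, and $R^i,G^i,h^i,r^i$ always refer to it. Define
the \emph{residual}
\[
\cD^i=\frac{V^i_t}{V^i_x}+\ell R^i-\frac{k^i}{R^i}.
\]
The equation $\cD^i\equiv0$ is the consistency PDE of \cite[Section 3.1]{DP} for
our market, namely
\begin{equation}\label{eq:DP}
U^i_t=b^iU^i_x+\ell\,(U^i_x)^2/U^i_{xx}-k^iU^i_{xx}.
\end{equation}
By It\^o's formula the drift of $U^i(\widehat X^i_t,t)$ is
$V^i_x\,[\cD^i-(\pi^i-\lambda R^i)^2/(2R^i)]$, evaluated at $(Y^i_t,t)$. In the
dual variable, \eqref{eq:dualPDE} reads
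\begin{equation}\label{eq:G}
G^i_t+\ell G^i_{zz}=-k^i/r^i-\cD^i(h^i,t).
\end{equation}

\begin{definition}[Consistency error]\label{def:error}
The \emph{error} of a profile is $\frac1n\sum_{i}\bE\int_0^T\eps^i_t\,dt$, where
\[
\eps^i_t=\sup_{x\in\bR}|\cD^i(x,t)|
+\frac{(\pi^i_t-\lambda R^i(Y^i_t,t))^2}{2R^i(Y^i_t,t)} .
\]
For $\eta\ge0$, let $\cE_n(\eta)$ be the infimum of the error over all profiles in
which the agents start from a common deterministic utility $v$ with
$u_0(\cdot-\eta)\le v\le u_0(\cdot+\eta)$.
\end{definition}

The process $\eps^i$ is an amount of wealth per unit of time. Whatever agent $i$
does, and from whatever wealth she starts, the drift of her utility is at most
$\eps^i$ times her marginal utility. Under $\pi^i$ it is at least $-\eps^i$ times
her marginal utility. The error vanishes exactly when each $U^i$ solves
\eqref{eq:DP} and each $\pi^i$ is the associated best response. This is how forward
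Nash equilibria are built in \cite{DP}, where error zero is attained for CARA
utilities and every $n$.

\subsection{The optimal errors}

Put $N_n=\sqrt{\log n/(\ell T)}$.

\begin{theorem}[Fixed initial utility]\label{th:fixed}
Let Assumption~\ref{ass} hold, and fix $\lambda,T>0$, $\theta\in(0,1]$,
$x_0\in\bR$ and $L>L_0$. Then, as $n\to\infty$,
\[
\cE_n(0)=\frac1n\exp\big\{-(\rho+o(1))N_n\big\}.
\]
\end{theorem}

\begin{theorem}[Adjustable initial utility]\label{th:free}
Under the same hypotheses there are $c,C,\eta_0>0$ and $n_0$ such that, for
$n\ge n_0$ and $C/n\le\eta\le\eta_0$,
\[
n^{-3/2}e^{-C\sqrt{\log n}}\ \le\ \cE_n(\eta)\ \le\ n^{-3/2}e^{-c\sqrt{\log n}}.
\]
\end{theorem}

\begin{corollary}
Under the same hypotheses and for $n\ge n_0$, no profile of $L$-regular fields with
a common initial utility between $u_0(\cdot-\eta_0)$ and $u_0(\cdot+\eta_0)$ has
error zero on $[0,T]$.
\end{corollary}

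\begin{example}[Asymptotically linear risk tolerance]
The initial risk tolerance $\sqrt{a^2x^2+\delta^2}$ with $a,\delta>0$, studied in
\cite{ZZ}, corresponds to $w(z)=\delta\cosh(az)$. Here $\rho=\pi/(2a)$.
\end{example}

\begin{example}[Close to CARA]
For $w(z)=\delta+ae^{z}$ we have $\rho=\pi$ for every $a>0$, however small. The
case $a=0$ is the CARA utility, for which the error is zero.
\end{example}

\subsection{Construction of approximate equilibria}

We use $\|g\|_{C^3}=\max_{j\le3}\sup_{\bR\times[0,T]}|\partial_z^jg|$.

\begin{lemma}\label{lem:chaos}
Let $g=g_n$ be deterministic and smooth, with $\vartheta_n:=\|g\|_{C^3}\to0$. For
large $n$ the function $G^0+g$ defines an $L$-regular field, whose risk tolerance
satisfies $\|R-R^0\|_\infty\le C\vartheta_n$. The feedback strategies
$\pi^i=\lambda R(Y^i,t)$ are admissible, and
\[
\sup_{t\le T}\|nk^i_t-K(t)\|_{L^2}\le C(\vartheta_n+n^{-1/2}).
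\]
\end{lemma}

\begin{proof}
We have $r\ge1/L_0-2\vartheta_n$ and $|r_z|\le L_0r+C\vartheta_n$, so
\eqref{eq:rclass} holds for large $n$. Also
$|R(h,t)-R^0(h,t)|\le|r-r^0|+L|h-h^0|\le C\vartheta_n$.

The system \eqref{eq:Y} now has Lipschitz coefficients and an exchangeable
solution, and $\|k^i_t\|_{L^2}\le Cn^{-1}(1+\|Y^i_t\|_{L^4}^2)$. The
Burkholder--Davis--Gundy and Gronwall inequalities give in turn
\[
\|Y^i_t\|_{L^4}\le C,\qquad \|M^i_t\|_{L^4}\le Cn^{-1/2},\qquad
\|Y^i_t-\bar Y^i_t\|_{L^4}\le C(\vartheta_n+n^{-1/2}).
\]
Hence $(\pi^j_t)^2$ is within $C(\vartheta_n+n^{-1/2})$ in $L^2$ of
$\lambda^2r^0(\bar z^j_t,t)^2$. These variables are i.i.d.\ with bounded variance,
and the claim follows.
\end{proof}

Taking $g=0$, we find $\cD^i=-k^i/R^0$. So the uncorrected mean-field solution has
an error of exact order $1/n$. The natural correction is $\Phi/n$, where
\[
\Phi(t)=\int_t^TK(s)\,P_{s-t}\frac1{r^0(s)}\,ds,\qquad
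\Phi_t+\ell\Phi_{zz}=-\frac{K}{r^0}.
\]
All $z$-derivatives of $1/r^0$ and of $\Phi$ are bounded, because
$|\partial^j_zr^0|\le L^jr^0$. This correction changes the initial utility, and we
undo the change with a frequency cut-off.

Fix $\gamma\in(0,1]$ and a smooth even function $\chi$ equal to $1$ on $[-1,1]$
and supported in $[-1-\gamma,1+\gamma]$. For $N\ge1$ and $0\le t\le T$, let $\Pi$
and $P_{-t}\Pi$ be the Fourier multipliers with symbols $\chi(\omega/N)$ and
$e^{\ell t\omega^2}\chi(\omega/N)$.

\begin{lemma}\label{lem:cut}
For $j\le3$ we have
$\|\partial^jP_{-t}\Pi q\|_\infty\le CN^Ce^{\ell T(1+\gamma)^2N^2}\|q\|_\infty$.
If $q$ is holomorphic and bounded by $1$ on $|\im z|\le\rho'$, then
$\|\partial^j(1-\Pi)q\|_\infty\le CN^Ce^{-\rho'N}$.
\end{lemma}

The proof is in Appendix~\ref{app}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:fixed}]
Let $\rho'<\rho$. The function $\Phi(0)$ is holomorphic and bounded on
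$|\im z|\le\rho'$. For the part $s\le s_0$ of the integral this follows from
Lemma~\ref{lem:zeros}, and for $s\ge s_0$ from the formula for the heat kernel.
Take $\gamma<1/2$, $N=N_n\sqrt{1-\gamma}/(1+\gamma)$ and
\[
g(t)=\frac1n\big[\Phi(t)-P_{-t}\Pi\Phi(0)-(1-\Pi)\Phi(0)\big].
\]
Then $g(0)=0$, and $\vartheta_n\le n^{-\gamma+o(1)}$ by Lemma~\ref{lem:cut}. Give
each agent the field $G^i=G^0+g$ and the strategy of Lemma~\ref{lem:chaos}. The
second term of $\eps^i$ vanishes. By \eqref{eq:G},
\[
\cD^i(h^i,t)=\frac{K}{nr^0}-\frac{k^i}{r^i}+\frac\ell n\,\partial_z^2(1-\Pi)\Phi(0).
\]
So the error is at most $Cn^{-1}(\vartheta_n+n^{-1/2}+N^Ce^{-\rho'N})$. Now let
$\rho'\uparrow\rho$ and $\gamma\downarrow0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:free}]
Use the strategies of Lemma~\ref{lem:chaos} with $g=\Phi/n$. Then
$\Delta^i=k^i-K/n$ satisfies $\|\Delta^i_t\|_{L^2}\le Cn^{-3/2}$. Let $\tau^i$ be
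the first time at which $\int_0^t|\Delta^i_s|ds$ reaches $n^{-5/4}$. By
Chebyshev's inequality, $\bP(\tau^i<T)\le Cn^{-1/2}$. With $\gamma=1$ and
$N=N_n/4$, define the adapted fields
\[
G^i=G^0+\frac{\Phi}{n}+g^i,\qquad
g^i(t)=-\int_0^{t\wedge\tau^i}\Delta^i_s\,P_{s-t}\Pi\frac1{r^0(s)}\,ds .
\]
Their common initial value is within $\|\Phi(0)\|_\infty/n$ of $G^0(0)$.

By Lemma~\ref{lem:cut}, $\|g^i\|_{C^3}\le n^{-1+o(1)}$ on every path. As in
Lemma~\ref{lem:chaos}, the fields are $L$-regular and
$|\pi^i-\lambda R^i(Y^i,t)|\le n^{-1+o(1)}$. So the second term of $\eps^i$ is at
most $n^{-2+o(1)}$. By \eqref{eq:G},
\[
\cD^i(h^i,t)=-\Delta^i_t\,\big(1-\mathbf 1_{\{t<\tau^i\}}\Pi\big)\frac1{r^0}
+k^i\Big(\frac1{r^0}-\frac1{r^i}\Big).
\]
We use Lemmas~\ref{lem:zeros} and~\ref{lem:cut} before $\tau^i$, and the
Cauchy--Schwarz inequality after it. The error is then at most
$Cn^{-3/2}N^Ce^{-\rho_0N}+Cn^{-7/4}+n^{-2+o(1)}$.
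\end{proof}

\section{The lower bounds}\label{sec:lower}

Both proofs are by contradiction. Throughout this section $n$ runs through an
infinite set of integers. For each $n$ we are given a profile whose common initial
utility is within $\eta_n$ of $u_0$ in the sense of Definition~\ref{def:error},
with
\begin{equation}\label{eq:hyp}
\eta_n\to0,\qquad \text{error}\le e_n/n,\qquad 0<e_n\le e^{-c\sqrt{\log n}}.
\end{equation}
We relabel the agents so that $\bE\int_0^T\eps^1dt\le e_n/n$. Factors written
$n^{o(1)}$ are deterministic, and $o_{\bP}(1)$ denotes convergence to zero in
probability.

\subsection{Accurate profiles stay close to the mean-field solution}

Put $t_1=T/20$ and $\|q\|_w=\sup_\bR|q|/w$. Since $w$ satisfies \eqref{eq:rclass},
we have $\|q\|_w\le L\|q\|_\infty$, and
$\|\partial^jP_sq\|_w\le Cs^{-j/2}\|q\|_w$ for bounded $s$. The next lemma is
proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:heat}
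\begin{enumerate}[(a)]
\item If $\|q\|_w<\infty$, then for $t\le t_1$, $j\le2$ and $z$ in a fixed
horizontal strip,
\[
|\partial^jP_{T-t}q(z)|\le C\|q\|_w^{1/5}\|P_Tq\|_w^{4/5}\,w(\re z).
\]
\item If $q\in C^2$ and $\|q'-q''\|_w<\infty$, then for $0\le t\le T$,
\[
\|q\|_w+\|q'\|_w\le C(\|q'-q''\|_w+\|P_tq\|_w).
\]
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:close}
Under \eqref{eq:hyp} there are events $\Omega_n$ with $\bP(\Omega_n)\to1$ and
deterministic functions $\tilde G(t)=P_{T-t}\tilde G(T)$, depending on $n$, with
the following properties. If $\eta_n=0$ then $\tilde G=G^0$.
\begin{enumerate}[(a)]
\item The function $\tilde r$ satisfies \eqref{eq:rclass}. On each horizontal strip
$|\tilde h-h^0|+|\tilde r-r^0|=o(1)\,w(\re z)$, uniformly in $t\le t_1$.
\item On $\Omega_n$, for every $j$, we have $cw\le r^j\le Cw$,
$\|G^j(T)-\tilde G(T)\|_w\le C$ and
\[
\int_0^Tk^jdt\le\frac{\log n}n,\qquad
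\sum_{l=1}^n\int_0^T\eps^ldt\le e_n\log n,\qquad
\int_0^T\eps^1dt\le\frac{e_n\log n}{n}.
\]
\item Let $\delta^j_t=\|h^j(t)-\tilde h(t)\|_w+\|r^j(t)-\tilde r(t)\|_w$. On
$\Omega_n$,
\[
\max_j\sup_{t\le t_1}\delta^j_t\le\frac1{\log n},\qquad
\int_0^{t_1}\delta^1dt\le n^{-4/5+o(1)},\qquad
\sum_j\int_0^{t_1}\delta^jdt\le n^{1/5+o(1)}.
\]
\item For $t\le t_1$ define $z^j$ and $\beta^j$ by $Y^j_t=\tilde h(z^j_t,t)$ and
$\pi^j_t=(\lambda+\beta^j_t)\,\tilde r(z^j_t,t)$. Then
\begin{equation}\label{eq:z}
dz^j=\lambda^2dt+(\lambda+\beta^j)\,dW^j-\frac{dM^j}{\tilde r(z^j,t)}
+O\big(|\beta^j|+|\beta^j|^2+k^j\big)dt .
\end{equation}
On $\Omega_n$ we have $|\beta^j|\le C(\delta^j+\sqrt{\eps^j})$ and
$w(z^j_t)\le n^{o(1)}$. For every continuous $\psi(z,t)$ with
$|\psi|+|\psi_z|\le Ce^{C|z|}$,
\begin{equation}\label{eq:LLN}
\sup_{t\le t_1}\Big|\frac1n\sum_j\psi(z^j_t,t)-\bE\,\psi(\bar z^1_t,t)\Big|
=o_{\bP}(1).
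\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
The right side of \eqref{eq:G} is bounded in absolute value by
$\alpha^j:=Lk^j+\eps^j$, so \eqref{eq:duhamel} applies on almost every path.

\emph{Step 1. The benchmark has small variance.}
Let $k^*=\max_jk^j\le2n^{-2}\sum_j(\pi^j)^2$. Let $\tau$ be the minimum of $T$ and
the first time at which $\int_0^t(k^*+\sum_j\eps^j)ds=1$. For $t\le\tau$,
\eqref{eq:duhamel} gives
\[
\|P_tG^j(t)-G^0(0)\|_\infty\le C .
\]
Applying $(\partial-\partial^2)P_1$ yields $|P_{1+t}r^j(t)-P_1w|\le C$. A function
satisfying \eqref{eq:rclass} is bounded below and comparable to its heat averages.
Hence $cw\le r^j(t)\le Cw$. Lemma~\ref{lem:heat}(b) then bounds $G^j(t)-G^0(t)$
and its derivative in $\|\cdot\|_w$. In particular $h^j(0,t)$ and $r^j(0,t)$ are
bounded, so that $R^j(x,t)\le C(1+|x|)$. Therefore, up to time $\tau$,
\[
(\pi^j)^2\le2\lambda^2(R^j)^2+4\eps^jR^j\le C(1+\eps^j)\big(1+(Y^j)^2\big).
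\]
Let $\Xi_t=\int_0^t(1+\eps^j+k^j)ds$, so that $\Xi_\tau\le T+1$, and let
$Z=1+(Y^j)^2$. By \eqref{eq:Y}, the drift of $Z$ is at most $C_0Z\,d\Xi$. So
$e^{-(C_0+1)\Xi}Z+\int e^{-(C_0+1)\Xi}Z\,d\Xi$, stopped at $\tau$, is a nonnegative
local supermartingale. This gives $\bE\int_0^\tau(\pi^j)^2dt\le C$ and hence
$\bE\int_0^\tau k^*dt\le C/n$.

Let $\Omega_n$ be the event on which $\int_0^\tau k^*dt\le(\log n)/n$ and the two
bounds on $\eps$ in (b) hold. By Markov's inequality, $\bP(\Omega_n)\to1$. On
$\Omega_n$ we have $\tau=T$ for large $n$.

\emph{Step 2. The reference solution.}
If $\eta_n=0$, take $\tilde G=G^0$. Otherwise fix one non-exceptional
$\omega_n\in\Omega_n$ and put $\tilde G(T)=G^1(T,\omega_n)$. The heat semigroup
preserves \eqref{eq:rclass}. By \eqref{eq:duhamel}, and because the initial utility
is common and deterministic,
\begin{equation}\label{eq:init}
\|G^j(0)-\tilde G(0)\|_\infty\le C(\log n)/n .
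\end{equation}
Thus $q=\tilde G(T)-G^0(T)$ satisfies $\|q\|_w\le C$ and $\|P_Tq\|_w\to0$.
Lemma~\ref{lem:heat}(a) gives (a), and Step 1 gives (b).

\emph{Step 3. The fields.}
We work on $\Omega_n$ and put $a_j=(\log n)/n+\int_0^T\eps^jdt$. Then
\[
\max_ja_j\le(n^{-1}+e_n)\log n,\qquad a_1\le 2(\log n)/n,\qquad
\sum_ja_j\le2\log n .
\]
By \eqref{eq:duhamel} and \eqref{eq:init}, the function $q^j=G^j(T)-\tilde G(T)$
satisfies $\|P_Tq^j\|_w\le Ca_j$.

The functions $h^j-\tilde h$ and $r^j-\tilde r$ have $z$-derivatives of size
$O(w)$. So applying $P_{s_*}$, with $0<s_*\le1$, changes them by at most
$C\sqrt{s_*}$ in $\|\cdot\|_w$. We estimate the smoothed functions by
\eqref{eq:duhamel} on $[t,T]$ and Lemma~\ref{lem:heat}(a). This gives
\[
\delta^j_t\le C\Big(\sqrt{s_*}+a_j^{4/5}+\int_t^T\frac{\alpha^j_s\,ds}{s-t+s_*}\Big),
\qquad t\le t_1 .
\]
The choice $s_*=a_j^{2/3}$ gives $\sup_t\delta^j_t\le Ca_j^{1/3}$. The choice
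$s_*=a_j^2$, with Fubini's theorem, gives $\int_0^{t_1}\delta^jdt\le Ca_j^{4/5}$.
Since $\sum_ja_j^{4/5}\le n^{1/5}(\sum_ja_j)^{4/5}$, we obtain (c).

\emph{Step 4. The trajectories.}
We have $\tilde h_t=-\ell\tilde r_z$. It\^o's formula for the inverse of $\tilde h$
gives
\[
dz^j=\frac{dY^j}{\tilde r}-\frac{\tilde r_z}{2\tilde r^3}\,d\langle Y^j\rangle
+\ell\,\frac{\tilde r_z}{\tilde r}\,dt,
\]
which is \eqref{eq:z}. As $R^j$ is $L$-Lipschitz,
$|R^j(Y^j_t,t)-\tilde r(z^j_t,t)|\le(1+L)\delta^j_t\,w(z^j_t)$. Together with
$|\pi^j-\lambda R^j|\le(2\eps^jR^j)^{1/2}$, this gives the bound on $\beta^j$.

On $\Omega_n$ it follows that $\int_0^{t_1}(|\beta^j|^2+k^j)dt\le C(\log n)^{-2}$
for all $j$. A continuous local martingale $I$ starting at $0$ satisfies
$\bP(\sup|I|>x,\ \langle I\rangle\le y)\le2e^{-x^2/(2y)}$. Also $z^j_0\to z_0$ by
(a). A union bound over $j$ now shows that
\[
\max_j\sup_{t\le t_1}|z^j_t-\bar z^j_t|=o_\bP(1).
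\]
The law of large numbers in $C[0,t_1]$ gives \eqref{eq:LLN}. Finally, we shrink
$\Omega_n$ so that $|z^j_t|\le(\log n)^{2/3}$ for all $j$ and $t\le t_1$. Its
probability still tends to $1$, and on it $w(z^j_t)\le n^{o(1)}$.
\end{proof}

\subsection{Testing the consistency equation at a high frequency}

Fix $\gamma\in(0,1]$ and $t_0\in[0,t_1)$. For large $\xi$ let
$\varphi(z)=e^{\ii\xi z-\gamma z^2}$. With $Q_s=1+4\gamma\ell s$ we have
\begin{equation}\label{eq:phi}
\varphi_s(z):=P_s\varphi(z)
=Q_s^{-1/2}\exp\Big\{\frac{\ii\xi z-\gamma z^2-\ell\xi^2s}{Q_s}\Big\}.
\end{equation}
Hence $\int|\varphi_s|w\,dz\le C\Lambda(s)$, where $\Lambda(s)=e^{-\ell\xi^2s/Q_s}$
is decreasing. Define
\[
F(s)=\int_\bR\frac{\varphi_s(z)}{\tilde r(z,t_0+s)}\,dz,\qquad
B_n=\int_\bR\varphi\,\big(G^1(t_0)-\tilde G(t_0)\big)\,dz .
\]
The function $F$ is deterministic and bounded by $C$. The variable $B_n$ is
$\cF_{t_0}$-measurable.

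\begin{lemma}\label{lem:test}
On $\Omega_n$,
\[
\Big|B_n-\int_{t_0}^{t_1}k^1_sF(s-t_0)\,ds\Big|
\le C\Big(\Lambda(T-t_0)+\frac{\log n}{n}\big(\Lambda(t_1-t_0)+e_n\big)
+n^{-7/4}\Big).
\]
\end{lemma}

\begin{proof}
Integrate \eqref{eq:duhamel} on $[t_0,T]$ against $\varphi$. This gives
\[
B_n=\int\varphi_{T-t_0}\big(G^1(T)-\tilde G(T)\big)dz
+\int_{t_0}^T\!\!\int\varphi_{s-t_0}\Big(\frac{k^1_s}{r^1}+\cD^1(h^1,s)\Big)dz\,ds .
\]
Proposition~\ref{prop:close}(b) bounds the terminal term, the term with $\cD^1$,
and the part $s\ge t_1$ of the term with $k^1$. On $[t_0,t_1]$, replacing $r^1$ by
$\tilde r$ costs at most $C\int_0^{t_1}k^1\delta^1ds$. By part (d),
$k^1\le n^{o(1)}(n^{-1}+n^{-2}\sum_j\eps^j)$. By parts (b) and (c), the cost is
therefore at most $n^{-9/5+o(1)}$.
\end{proof}

The size of $F$ is governed by the poles of $1/\tilde r$. The following lemma is
proved in Appendix~\ref{app}. It allows multiple zeros of $w$.

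\begin{lemma}[Contribution of the poles]\label{lem:poles}
Let $\xi^0_n\to\infty$, and suppose that either
\begin{enumerate}[(A)]
\item $t_0=0$ and $\tilde r=r^0$, or
\item $t_0>0$ is fixed and small enough, depending only on $u_0,\lambda,T$, and
$\tilde r$ is as in Proposition~\ref{prop:close}.
\end{enumerate}
Then there are $\xi\in[\xi^0_n,\xi^0_n+1]$ and complex numbers $A_n$ such that the
functions
\[
f_n(\sigma)=A_n^{-1}F\big(\sigma/(\ell\xi^2)\big),\qquad
0\le\sigma\le\ell\xi^2(t_1-t_0),
\]
satisfy $|f_n(\sigma)|\le Ce^{-c\sigma}$ and converge pointwise to a real function
$f$. In case (A), $|A_n|\ge ce^{-\rho\xi}$ and $\int_0^\infty f>0$. In case (B),
$|A_n|\ge ce^{-2\rho\xi}$ and $f(\sigma)=e^{-\sigma}$.
\end{lemma}

\subsection{Fixed initial utility}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:fixed}]
If the bound fails, then \eqref{eq:hyp} holds with $\eta_n=0$ and
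$e_n=e^{-\rho'N_n}$ for some $\rho'>\rho$. Take $t_0=0$, so that $B_n=0$. Put
\[
\xi^0_n=N_n\sqrt{(1+\gamma)Q_T},
\]
with $\gamma$ so small that $\rho\sqrt{(1+\gamma)Q_T}<\rho'$. Choose $\xi$ by
Lemma~\ref{lem:poles}(A). Then $\Lambda(T)\le n^{-1-\gamma}$ and
$\Lambda(t_1)\le n^{-1/20}$. By Lemma~\ref{lem:test}, on $\Omega_n$,
\begin{equation}\label{eq:contr1}
\Big|\int_0^{t_1}nk^1_s\;\ell\xi^2f_n(\ell\xi^2s)\,ds\Big|
\le C\xi^2e^{\rho\xi}e_n\log n\longrightarrow0 .
\end{equation}

On the other hand,
\[
nk^1_s=\frac{n\theta^2}{2(n-1)^2}\sum_{j\ne1}r^0(z^j_s,s)^2(\lambda+\beta^j_s)^2,
\]
and $|(\lambda+\beta^j)^2-\lambda^2|\le C(\delta^j+\sqrt{\eps^j}+\eps^j)$ on
$\Omega_n$. By the Cauchy--Schwarz inequality, the terms containing $\eps^j$
contribute to $nk^1$ a function whose $L^1(ds)$-norm is at most $n^{-1/2+o(1)}$.
This is negligible in \eqref{eq:contr1}, since $\xi^2|f_n|\le C\log n$.

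By Proposition~\ref{prop:close}(c) and \eqref{eq:LLN}, the rest of $nk^1_s$ equals
$K(s)+o_\bP(1)$, uniformly in $s$. The integral in \eqref{eq:contr1} therefore
converges in probability to $K(0)\int_0^\infty f>0$. This is a contradiction.
\end{proof}

\subsection{Adjustable initial utility}

Now $B_n$ need not vanish, but it is known at time $t_0$. We show that it cannot
predict the integral in Lemma~\ref{lem:test}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:free}]
Take $\gamma=1$ and $t_0$ as in Lemma~\ref{lem:poles}(B). Let
$\xi^0_n=C_1\sqrt{\log n}$, where $C_1$ is so large that
$\Lambda(t_1-t_0)\le n^{-2}$ for $\xi\ge\xi^0_n$. Put
\[
e_n=n^{-1/2}\exp\big\{-(2\rho C_1+1)\sqrt{\log n}\big\}.
\]
The function $\cE_n$ is nonincreasing, so it suffices to find $\eta_0,n_0$ with
$\cE_n(\eta_0)\ge e_n/n$ for $n\ge n_0$. If there are none, then \eqref{eq:hyp}
holds along a subsequence for some $\eta_n\to0$. Choose $\xi$ by
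Lemma~\ref{lem:poles}(B).

\emph{Step 1. A quantity which would have to be predictable.}
By Proposition~\ref{prop:close}, the Cauchy--Schwarz inequality and
$e_n\le n^{-1/2}$, we have on $\Omega_n$
\begin{equation}\label{eq:beta}
\sum_j\int_0^{t_1}\big(|\beta^j|+|\beta^j|^2+k^j\big)dt\le n^{1/4+o(1)}.
\end{equation}
So $k^1_s$ differs from $\theta^2\ell(n-1)^{-2}\sum_{j=1}^n\tilde r(z^j_s,s)^2$ by
at most $n^{-7/4+o(1)}$ in $L^1(ds)$. Define
\[
\kappa_n(s)=\ell\xi^2\re f_n\big(\ell\xi^2(s-t_0)\big),\qquad
J_n=\frac{\xi}{\sqrt n}\int_{t_0}^{t_1}\kappa_n(s)\sum_{j=1}^n\tilde r(z^j_s,s)^2\,ds.
\]
Multiply the estimate of Lemma~\ref{lem:test} by
$(n-1)^2\xi^3/(\theta^2\sqrt n\,A_n)$ and take real parts. Since
$\xi^3\sqrt n\,e_n(\log n)/|A_n|\to0$, we get
\begin{equation}\label{eq:pred}
J_n=(\text{an $\cF_{t_0}$-measurable variable})+o_\bP(1).
\end{equation}

\emph{Step 2. The martingale part of $J_n$.}
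For $t\in[t_0,t_1]$ let
\[
\Psi(z,t)=\int_t^{t_1}\kappa_n(s)\,
\bE\big[\tilde r(z+\lambda^2(s-t)+\lambda W^1_{s-t},\,s)^2\big]ds .
\]
It solves $\Psi_t+\lambda^2\Psi_z+\ell\Psi_{zz}=-\kappa_n\tilde r^2$ with
$\Psi(t_1)=0$. By Proposition~\ref{prop:close}(a) and Cauchy's estimates, each
$z$-derivative of $\tilde r-r^0$ is $o(1)w$. Hence
\begin{equation}\label{eq:Psi}
|\Psi_z|+|\Psi_{zz}|\le Ce^{-c\xi^2(t-t_0)}w^2 .
\end{equation}
Apply It\^o's formula to $\sum_j\Psi(z^j_t,t)$, using \eqref{eq:z} and
\eqref{eq:beta}. On $\Omega_n$ we obtain
\begin{equation}\label{eq:J}
J_n=\frac\xi{\sqrt n}\sum_j\Psi(z^j_{t_0},t_0)+I^n_{t_1}+O(n^{-1/4+o(1)}).
\end{equation}
Here, with $p^j_t=(\Psi_z/\tilde r)(z^j_t,t)$,
\[
I^n_t=\frac{\xi}{\sqrt n}\sum_j\int_{t_0}^t p^j(\pi^jdW^j-dM^j)
=\frac{\xi}{\sqrt n}\sum_j\int_{t_0}^t
\Big(p^j-\frac{\theta}{n-1}\sum_{l\ne j}p^l\Big)\pi^j\,dW^j .
\]

\emph{Step 3. Its quadratic variation.}
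By \eqref{eq:beta}, replacing $(\pi^j)^2$ by $\lambda^2\tilde r(z^j,t)^2$ changes
$\langle I^n\rangle_{t_1}$ by at most $n^{-3/4+o(1)}$ on $\Omega_n$. Substitute
$t=t_0+\sigma/(\ell\xi^2)$. Since $\lambda^2/\ell=2$,
\[
\langle I^n\rangle_{t_1}=2\int_0^{\ell\xi^2(t_1-t_0)}\frac1n\sum_j
\Big(p^j_t-\frac{\theta}{n-1}\sum_{l\ne j}p^l_t\Big)^2\tilde r(z^j_t,t)^2\,d\sigma
+o_\bP(1).
\]
By Lemma~\ref{lem:poles}(B) and dominated convergence,
\[
(\Psi_z/\tilde r)(z,t)=2e^{-\sigma}r^0_z(z,t_0)+o(1)\,w(z),
\]
uniformly in $z$ and for bounded $\sigma$. By \eqref{eq:Psi}, the integrand is at
most $Ce^{-c\sigma}\sup_t\frac1n\sum_jw(z^j_t)^4$, and this supremum is bounded in
probability. So \eqref{eq:LLN} gives
\[
\langle I^n\rangle_{t_1}\ \xrightarrow{\ \bP\ }\
\Sigma:=4\,\bE\Big[\big(r^0_z-\theta\,\bE r^0_z\big)^2(r^0)^2\Big],
\]
where $r^0$ and $r^0_z$ are evaluated at $(\bar z^1_{t_0},t_0)$. As $u_0$ is not
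CARA, $r^0_{zz}>0$. Since $\bar z^1_{t_0}$ is a nondegenerate Gaussian variable,
$r^0_z$ is not almost surely constant. Thus $\Sigma>0$, also when $\theta=1$.

\emph{Step 4. Conclusion.}
By the Dambis--Dubins--Schwarz theorem, on an extension of the space
$I^n=\widetilde W^n(\langle I^n\rangle)$ for a Brownian motion $\widetilde W^n$
independent of $\cF_{t_0}$. By Step 3,
$I^n_{t_1}=\widetilde W^n(\Sigma)+o_\bP(1)$. Then \eqref{eq:pred} and \eqref{eq:J}
provide $\cF_{t_0}$-measurable variables $Z_n$ with
$\widetilde W^n(\Sigma)-Z_n=o_\bP(1)$. But independence gives
$\bP(|\widetilde W^n(\Sigma)-Z_n|\le x)\le x/\sqrt\Sigma$ for every $x>0$. This is
a contradiction.
\end{proof}

\section{Outlook and open questions}\label{sec:outlook}

Within the $L$-regular class, the exact finite-player equilibria of \cite{DP} do
not extend to any utility of Assumption~\ref{ass} once $n$ is large, even for
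independent stocks. Theorems~\ref{th:fixed} and~\ref{th:free} measure what can be
achieved in their place.

The restriction to zero volatility is essential. The field
$V^0\big(x+\frac\theta{n-1}\sum_{j\ne i}(X^j_t-x_0),\,t\big)$ gives an exact
equilibrium by cancelling the benchmark, and its volatility has order $n^{-1/2}$.
It would be interesting to know the smallest volatility which restores exact
consistency.

We have not identified the constant in front of $\sqrt{\log n}$ in
Theorem~\ref{th:free}. Our constructions depend on $T$, and horizons growing with
$n$ are not treated. Neither are fields outside the $L$-regular class, or markets
with both common and idiosyncratic noise. In those markets the unhedgeable variance
does not vanish as $n\to\infty$, so \eqref{eq:G} is no longer a small perturbation
of a linear equation.

\begin{thebibliography}{99}

\bibitem{AN} S.~Agmon and L.~Nirenberg. Properties of solutions of ordinary
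differential equations in Banach space. \emph{Comm. Pure Appl. Math.} 16, 1963.

\bibitem{AGZ} M.~Anthropelos, T.~Geng and T.~Zariphopoulou. Competition in fund
management and forward relative performance criteria. \emph{SIAM J. Financial
Math.} 13, 2022. arXiv:2011.00838.

\bibitem{BMZ} G.~Broux-Quemerais, A.~Matoussi and C.~Zhou. Optimal investment and
consumption under forward utilities with relative performance concerns.
arXiv:2506.22514.

\bibitem{dB} C.~de Boor. Divided differences. \emph{Surv. Approx. Theory} 1, 2005.

\bibitem{DRS} J.~Dianetti, F.~Riedel and L.~Stanca. Optimal consumption and
investment under relative performance criteria with Epstein--Zin utility.
arXiv:2402.07698.

\bibitem{DP} G.~dos Reis and V.~Platonov. Forward utilities and mean-field games
under relative performance concerns. arXiv:2005.09461.

\bibitem{DP2} G.~dos Reis and V.~Platonov. Forward utility and market adjustments
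in relative investment-consumption games of many players. \emph{SIAM J. Financial
Math.} 13, 2022. arXiv:2012.01235.

\bibitem{LZ} D.~Lacker and T.~Zariphopoulou. Mean field and $n$-agent games for
optimal investment under relative performance criteria. \emph{Math. Finance} 29,
2019.

\bibitem{MZ} M.~Musiela and T.~Zariphopoulou. Portfolio choice under space-time
monotone performance criteria. \emph{SIAM J. Financial Math.} 1, 2010.

\bibitem{P} D.~H.~J.~Polymath. Effective approximation of heat flow evolution of
the Riemann $\xi$ function, and a new upper bound for the de Bruijn--Newman
constant. \emph{Res. Math. Sci.} 6, 2019.

\bibitem{SSZ} M.~Shkolnikov, R.~Sircar and T.~Zariphopoulou. Asymptotic analysis of
forward performance processes in incomplete markets and their ill-posed HJB
equations. \emph{SIAM J. Financial Math.} 7, 2016. arXiv:1504.03209.

\bibitem{Sz} A.-S.~Sznitman. Topics in propagation of chaos. In \emph{Lecture Notes
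in Math.} 1464, Springer, 1991.

\bibitem{Z} T.~Zariphopoulou. Mean field and $n$-player games in Ito-diffusion
markets under forward performance criteria. \emph{Probab. Uncertain. Quant. Risk}
9, 2024.

\bibitem{ZZ} T.~Zariphopoulou and T.~Zhou. Investment performance measurement under
asymptotically linear local risk tolerance. In \emph{Handbook of Numerical
Analysis} 15, Elsevier, 2009.

\end{thebibliography}

\appendix
\section{Supplementary calculations}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The function $-\log V_x$ has derivative $1/R$, and $R$ grows at most linearly. So
$-\log V_x$ is an increasing bijection of $\bR$. The minimum defining $G$ is
attained at the unique point $x$ with $V_x(x,t)=e^{-z+\ell t}$. At that point the
envelope theorem gives
\[
G_z=-e^{z-\ell t}V,\qquad G_t=-\ell G_z-V_t/V_x .
\]
The second identity holds for a.e.\ $t$, and $G$ is absolutely continuous in $t$.
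Indeed, by Definition~\ref{def:regular}~i), the map $t\mapsto V(t)$ is an
indefinite integral in $C[-a,a]$ for every $a$.

It follows that the minimizer is $h=G-G_z$. Differentiating
$V_x(h,t)=e^{-z+\ell t}$ gives $r=R(h,t)$, and then $r_z=R_xr$ a.e. This proves
\eqref{eq:rclass}. Adding $\ell G_{zz}=\ell G_z-\ell r$ to $G_t$ gives
\eqref{eq:dualPDE}. By \eqref{eq:rclass}, on each path $G,G_z,G_{zz}$ grow at most
exponentially in $z$, uniformly in $t$. So we may integrate
$\frac d{ds}P_{s-t}G(s)=-P_{s-t}S(s)$, which gives \eqref{eq:duhamel}.

The inverse transform is $V(x,t)=\min_ze^{-z+\ell t}(x-G(z,t))$, attained where
$h(z,t)=x$. The same computations then prove the converse. Both transforms reverse
order, and replacing $u$ by $u(\cdot+\eta)$ subtracts $\eta$ from $G$. This proves
the last statement.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
A multiplier with symbol in $H^1(\bR)$ is convolution with a kernel whose
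$L^1$-norm is at most $C$ times the $H^1$-norm of the symbol. This gives the first
bound. For the second, we have
\[
\partial^j(1-\Pi)q=\mathcal K_+*q(\cdot-\ii\rho')+\mathcal K_-*q(\cdot+\ii\rho'),
\]
where $\mathcal K_\pm$ has symbol
$(\ii\omega)^j(1-\chi(\omega/N))e^{-\rho'|\omega|}\mathbf 1_{\{\pm\omega>0\}}$. The
identity follows by a shift of contour for $q(z)e^{-az^2}$, and then by letting
$a\downarrow0$. The symbols have $H^1$-norm at most $CN^Ce^{-\rho'N}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heat}]
(a) For complex $s$ with $\re s>0$, the modulus of the kernel of $P_s$ is
$(|s|/\re s)^{1/2}$ times the kernel of $P_{|s|^2/\re s}$. Since
$w(z+a)\le e^{L|a|}w(z)$, we get
\[
\|P_sq\|_w\le Ce^{C_0(\im s)^2}\|q\|_w\qquad\text{for }T/10\le\re s\le11T/10 .
\]
For real $z$, the function $s\mapsto e^{C_0s^2}P_sq(z)/w(z)$ is therefore
holomorphic and bounded by $C\|q\|_w$ on this strip. On its right edge it is
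bounded by $C\|P_Tq\|_w$, because $P_s=P_{s-T}P_T$. The three-lines theorem gives
$\|P_{9T/10}\,q\|_w\le C\|q\|_w^{1/5}\|P_Tq\|_w^{4/5}$. Now apply
$\partial^jP_{T/10-t}$. As $T/10-t\ge T/20$, its kernel has Gaussian bounds on each
horizontal strip.

(b) The hypothesis implies that $q,q',q''$ grow at most exponentially. Integrating
\[
\frac d{ds}(P_sq)(z-\ell s)=-\ell\,P_s(q'-q'')(z-\ell s)
\]
over $[0,t]$ bounds $\|q\|_w$. The mean value theorem then bounds $q'$ at some
point of $[z,z+1]$. The identity $(e^{-z}q')'=-e^{-z}(q'-q'')$ transfers this bound
to $z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poles}]
\emph{Step 1. The zeros at small times.}
Choose $H\in(\rho,2\rho)$ so that all zeros of $w$ in the strip $0\le\im z\le H$
have imaginary part $\rho$. Surround them by small disjoint discs lying in
$0<\im z<H'$, where $H'<H$. By Lemma~\ref{lem:zeros}, for small $t$ we have
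$|r^0(z,t)|\ge c\,w(\re z)$ on the strip outside the discs. By
Proposition~\ref{prop:close}(a), the same holds for $\tilde r$.

Let $\zeta$ be one of these zeros, of multiplicity $m$. Since
$r^0_t=-\ell r^0_{zz}$, Taylor's formula gives
\[
r^0(\zeta+\sqrt{2\ell t}\,x,\,t)
=\frac{w^{(m)}(\zeta)}{m!}(2\ell t)^{m/2}\big(\mathrm{He}_m(x)+O(\sqrt t)\big),
\]
locally uniformly in $x\in\mathbb C$. Here
$\mathrm{He}_m(x)=e^{-\partial^2/2}x^m=x^m-\binom m2x^{m-2}+\cdots$ is the Hermite
polynomial. Its roots $x_1,\dots,x_m$ are real, simple and symmetric about $0$,
with $\sum_a x_a^2=m(m-1)$. By Rouch\'e's theorem the zeros of $r^0(t)$ in the disc
are
\begin{equation}\label{eq:split}
\zeta_a(t)=\zeta+\sqrt{2\ell t}\,(x_a+o(1)),\qquad a=1,\dots,m .
\end{equation}
In particular they are simple for all small $t>0$. This determines how small $t_0$
must be in case (B).

\emph{Step 2. Shifting the contour.}
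Fix a small $s_0>0$. By \eqref{eq:phi}, for large $\xi$, $s\le T$ and
$0\le\im z\le H$,
\begin{equation}\label{eq:phibound}
|\varphi_s(z)|\le C\exp\{-\xi\im z-c\,\xi^2s-c(\re z)^2\}.
\end{equation}
For $s\ge s_0$, the bound on the real line already gives
$|F(s)|\le Ce^{-H\xi-c\xi^2s}$, with a smaller $c$. For $s\le s_0$ we move the
contour to $\im z=H$. Up to an error of that same size, $F(s)$ is a fixed nonzero
multiple of the sum of the residues in the discs.

We also need the following fact. For distinct complex numbers $\zeta^{(j)}$, the
functions $u\mapsto e^{\ii u\zeta^{(j)}}$ are linearly independent on $[0,1]$. So,
for all coefficients $d_j$,
\begin{equation}\label{eq:indep}
\max_{0\le u\le1}\Big|\sum_jd_je^{\ii u\zeta^{(j)}}\Big|\ge c\max_j|d_j| .
\end{equation}
This persists, with $c/2$, under small perturbations of the $\zeta^{(j)}$.

\emph{Step 3. Case (A).}
In the disc around $\zeta$, the Weierstrass preparation theorem gives
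$r^0(z,s)=g(z,s)\prod_a(z-\zeta_a(s))$, with $g$ holomorphic and free of zeros. The
sum of the residues of $\varphi_s/r^0$ in this disc is the divided difference of
$\varphi_s/g$ at the nodes $\zeta_a(s)$. By the Hermite--Genocchi formula
\cite{dB}, it equals
\[
\frac1{(m-1)!}\,\bE\Big[\partial_z^{m-1}\Big(\frac{\varphi_s}{g}\Big)
\Big(\sum_a\omega_a\zeta_a(s)\Big)\Big],
\]
where $(\omega_1,\dots,\omega_m)$ is uniformly distributed on the simplex
$\{\omega_a\ge0,\ \sum_a\omega_a=1\}$.

The nodes lie within $C\sqrt s$ of $\zeta$. By \eqref{eq:phibound} and Cauchy's
estimate on circles of radius $1/\xi$, this expression is at most
\[
C\xi^{m-1}e^{-\rho\xi+C\xi\sqrt s-c\xi^2s}\le C\xi^{m-1}e^{-\rho\xi-c\xi^2s/2}.
\]
For $s=\sigma/(\ell\xi^2)$ with $\sigma$ fixed, \eqref{eq:phi} and \eqref{eq:split}
show that the disc contributes to $F(s)$ the amount
\[
c_\zeta\,\xi^{m-1}e^{\ii\xi\zeta}\big(f^{[m]}(\sigma)+o(1)\big),\qquad
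f^{[m]}(\sigma)=e^{-\sigma}\,\bE\cos(\sqrt{2\sigma}\,X).
\]
Here $c_\zeta\ne0$ is a constant and $X=\sum_a\omega_ax_a$, which is symmetric.

Since $\bE[\omega_a\omega_b]=(1+\mathbf 1_{\{a=b\}})/(m(m+1))$, we have
$\bE X^2=(m-1)/(m+1)$. The inequality $\cos y\ge1-y^2/2$ gives
\[
\int_0^\infty f^{[m]}(\sigma)\,d\sigma\ge1-\bE X^2=\frac2{m+1}>0 .
\]
Now let $m$ be the largest multiplicity which occurs. Put $f=f^{[m]}$ and
$A_n=\xi^{m-1}\sum c_\zeta e^{\ii\xi\zeta}$, where the sum runs over the zeros of
multiplicity $m$. By \eqref{eq:indep} there is $\xi\in[\xi^0_n,\xi^0_n+1]$ with
$|A_n|\ge c\,\xi^{m-1}e^{-\rho\xi}$. The other discs and the error of Step 2
contribute $o(|A_n|)e^{-c\sigma}$. This proves case (A).

\emph{Step 4. Case (B).}
Let $\zeta^{(j)}$ be the zeros of $r^0(t_0)$ in the discs, which are all simple.
For $s\le s_0$ and large $n$, Rouch\'e's theorem shows that $\tilde r(t_0+s)$ has
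exactly one simple zero $\tilde\zeta^{(j)}(s)$ near each of them, and no others in
the strip. Moreover $\tilde\zeta^{(j)}(0)\to\zeta^{(j)}$. At these zeros
$\tilde r_z$ is bounded away from $0$ and $\tilde r_t=-\ell\tilde r_{zz}$ is
bounded, so $|\tilde\zeta^{(j)}(s)-\tilde\zeta^{(j)}(0)|\le Cs$.

By \eqref{eq:phibound}, the $j$-th residue is at most
$C|e^{\ii\xi\tilde\zeta^{(j)}(0)}|e^{-c\xi^2s}$. At $s=\sigma/(\ell\xi^2)$ it
contributes $c_je^{\ii\xi\tilde\zeta^{(j)}(0)}(e^{-\sigma}+o(1))$ to $F(s)$, with a
constant $c_j\ne0$. Put $A_n=\sum_jc_je^{\ii\xi\tilde\zeta^{(j)}(0)}$. By
\eqref{eq:indep} there is $\xi\in[\xi^0_n,\xi^0_n+1]$ with
\[
|A_n|\ge c\max_j\big|e^{\ii\xi\tilde\zeta^{(j)}(0)}\big|\ge ce^{-H'\xi}
\ge ce^{-2\rho\xi}.
\]
Since $H'<H$, the error of Step 2 is $o(|A_n|)e^{-c\sigma}$. This proves case (B).
\end{proof}

\end{document}
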